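# A short proof of the Dennis-Moré theorem for generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev extended the Dennis-Moré theorem to generalized equations $f(x)+F(x)\ni 0$ in Banach spaces. His theorem gives a necessary condition for q-superlinear convergence of quasi-Newton iterates and, when the linearized mapping is strongly metrically subregular, a sufficient one. We obtain both from a single comparison of the error with the step, assuming Fréchet differentiability of $f$ only at the solution. The same argument handles Kummer differentiable equations, provided that the derivatives used are uniformly bounded above and below. An example shows that neither bound can simply be omitted.

**Key words.** quasi-Newton method, q-superlinear convergence, generalized equation, strong metric subregularity.

Dennis and Moré [3] determined when a quasi-Newton iteration

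$$f(x_k)+B_k(x_{k+1}-x_k)=0,\qquad k=0,1,\dots, \tag{1}$$

approaches a zero $\bar x$ of $f$ at a q-superlinear rate. Write $e_k=x_k-\bar x$ for the error and $s_k=x_{k+1}-x_k$ for the step, so that this rate means $\|e_{k+1}\|/\|e_k\|\to0$.

**Theorem 1 (Dennis-Moré).** *Let $f:\mathbb R^n\to\mathbb R^n$ be differentiable near a zero $\bar x$, with $\nabla f$ continuous at $\bar x$ and $\nabla f(\bar x)$ nonsingular. Let $\{x_k\}$ satisfy (1) with $x_k\ne\bar x$ for all $k$, and put $E_k=B_k-\nabla f(\bar x)$. Then q-superlinear convergence of $x_k$ to $\bar x$ is equivalent to*

$$x_k\to\bar x\quad\text{and}\quad\lim_{k\to\infty}\frac{\|E_ks_k\|}{\|s_k\|}=0. \tag{2}$$

Dontchev [4, Theorem 3] carried this result over to the generalized equation

$$f(x)+F(x)\ni0 \tag{3}$$

and the method

$$f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\ni0,\qquad k=0,1,\dots. \tag{4}$$

Here $X$ and $Y$ are Banach spaces, $f:X\to Y$ is a function, $F:X\rightrightarrows Y$ is an arbitrary set-valued mapping, and each $B_k$ belongs to the space $\mathcal L(X,Y)$ of bounded linear mappings. The purpose of this note is to simplify the proof of his theorem.

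For variational inequalities, sufficient conditions of this type go back to Bonnans [1]. After [4], Mordukhovich and Ouyang [7, Theorem 5.1] treated subregularity of higher order. Cibulka, Dontchev and Kruger [2, Theorem 6.3] proved sufficiency for an inexact form of (4), with $f$ differentiable only at $\bar x$.

Our argument borrows three ideas. The rearrangements of (4) are those of [4]. Comparing $\|s_k\|$ with $\|e_k\|$ by the triangle inequality is the idea of [3, Lemma 2.1]. Measuring perturbations against the step and the error together, through $\|s_k\|+\|e_k\|$, occurs in the inexact Josephy-Newton framework of Izmailov and Solodov [6]. What we add is the use of the *maximum* of these two lengths as the unit for both directions of the theorem, so that one comparison completes both.

Below, $d(y,C)$ is the distance from $y$ to $C$, with $d(y,\emptyset)=+\infty$. For nonnegative sequences, $a_k=o(b_k)$ means that $a_k\le\varepsilon_kb_k$ for all large $k$, where $\varepsilon_k\to0$.

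**Definition (strong metric subregularity).** *A mapping $H:X\rightrightarrows Y$ with $0\in H(\bar x)$ is strongly metrically subregular at $\bar x$ for $0$ if, for some $\kappa>0$,*

$$\|x-\bar x\|\le\kappa\, d(0,H(x))\quad\text{for all $x$ near }\bar x. \tag{5}$$

Given a sequence with $x_k\ne\bar x$ for all $k$, we put

$$m_k=\max\{\|e_k\|,\|s_k\|\}>0.$$

**Proposition (a common scale).** *If $\|e_{k+1}\|=o(m_k)$, then $\|e_k\|/m_k\to1$ and $\|s_k\|/m_k\to1$.*

**Proof.** One of the two ratios equals $1$, and they differ by at most $\|e_k+s_k\|/m_k=\|e_{k+1}\|/m_k$. ∎

The next statement is [4, Theorem 3], without its assumptions that $Df$ exists around $\bar x$ and is continuous at $\bar x$.

**Theorem 2 (Dennis-Moré for generalized equations).** *Let $f$ be Fréchet differentiable at a solution $\bar x$ of (3). Let $\{x_k\}$ satisfy (4) with $x_k\ne\bar x$ for all $k$, and put $E_k=B_k-Df(\bar x)$.*

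*(i) If $x_k\to\bar x$ q-superlinearly, then*

$$\lim_{k\to\infty}\frac{d\big(0,\,f(\bar x)+E_ks_k+F(x_{k+1})\big)}{\|s_k\|}=0. \tag{6}$$

*(ii) If $x\mapsto H(x)=f(\bar x)+Df(\bar x)(x-\bar x)+F(x)$ is strongly metrically subregular at $\bar x$ for $0$ and (2) holds, then $x_k\to\bar x$ q-superlinearly.*

**Proof.** Put $A=Df(\bar x)$ and $r_k=f(x_k)-f(\bar x)-Ae_k$. In both parts $x_k\to\bar x$, so $\|r_k\|=o(m_k)$ by the definition of the derivative. Since $e_k+s_k=e_{k+1}$, the iteration (4) reads

$$0\in r_k+Ae_{k+1}+E_ks_k+f(\bar x)+F(x_{k+1}). \tag{7}$$

In (i), the hypothesis gives $\|e_{k+1}\|=o(m_k)$, so by (7)

$$d\big(0,\,f(\bar x)+E_ks_k+F(x_{k+1})\big)\le\|r_k+Ae_{k+1}\|=o(m_k). \tag{8}$$

In (ii), the hypothesis gives $\|E_ks_k\|=o(m_k)$, so by (5) and (7), for large $k$,

$$\|e_{k+1}\|\le\kappa\,d(0,H(x_{k+1}))\le\kappa\|r_k+E_ks_k\|=o(m_k). \tag{9}$$

Thus the Proposition applies in either case. It lets us replace $m_k$ by $\|s_k\|$ in (8), which proves (i), and by $\|e_k\|$ in (9), which proves (ii). ∎

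The Proposition also shows that $s_k\ne0$ for large $k$, so the quotient in (6) is eventually defined.

**Proof of Theorem 1.** Apply Theorem 2 with $F\equiv\{0\}$. The distance in (6) is then $\|E_ks_k\|$, and (5) holds with $\kappa=\|\nabla f(\bar x)^{-1}\|$. ∎

For comparison, the proof in [4] runs a separate chain of estimates for each direction. For necessity it bounds an integral remainder and converts errors into steps by the lemma of Dennis and Moré. For sufficiency it bounds the integral again and converts steps into errors. This puts $\|e_{k+1}\|$ on both sides of an inequality, which must then be solved under a restriction $\kappa\varepsilon<1$. In the proof above, $m_k$ dominates both lengths, so the Taylor remainder and the term $E_ks_k$ can be added as they stand. No inequality has to be solved and no small parameter has to be chosen. The argument also uses no mean value theorem and no result on perturbations of subregular mappings.

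We turn to the other generalization in [4], which concerns (1) for nonsmooth $f$. In the terminology of that paper, $f$ is *Kummer differentiable* at $\bar x$ if there are a neighborhood $U$ of $\bar x$ and a mapping $\mathcal A:U\rightrightarrows\mathcal L(X,Y)$ with nonempty values such that

$$\sup_{A\in\mathcal A(x)}\|f(x)-f(\bar x)-A(x-\bar x)\|=o(\|x-\bar x\|)\quad\text{as }x\to\bar x. \tag{10}$$

**Theorem 3 (Dennis-Moré for nonsmooth equations).** *Let $f:X\to Y$ satisfy (10) at a zero $\bar x$, and let $\{x_k\}\subset U\setminus\{\bar x\}$ satisfy (1). Choose $A_k\in\mathcal A(x_k)$ and put $E_k=B_k-A_k$.*

*(i) If $\|A_ke_{k+1}\|\le L\|e_{k+1}\|$ for some $L$ and all large $k$, then q-superlinear convergence of $x_k$ to $\bar x$ implies (2).*

*(ii) If $\|e_{k+1}\|\le\kappa\|A_ke_{k+1}\|$ for some $\kappa$ and all large $k$, then (2) implies q-superlinear convergence of $x_k$ to $\bar x$.*

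**Proof.** In both parts $x_k\to\bar x$, so $r_k=f(x_k)-A_ke_k$ satisfies $\|r_k\|=o(m_k)$ by (10). The iteration reads $r_k+A_ke_{k+1}+E_ks_k=0$. For large $k$ we therefore have, in (i) and (ii) respectively,

$$\|E_ks_k\|\le\|r_k\|+L\|e_{k+1}\|=o(m_k),\qquad \|e_{k+1}\|\le\kappa\|r_k+E_ks_k\|=o(m_k).$$

By the Proposition, $m_k$ may be replaced by $\|s_k\|$ in the first estimate and by $\|e_k\|$ in the second. ∎

Both bounds hold, for instance, when the $A_k$ are invertible and the sequences $\|A_k\|$ and $\|A_k^{-1}\|$ are bounded.

The hypotheses of Theorem 3 differ from those of [4, Theorem 2]. The proof there uses the same two bounds, but infers them from the assumption that $f$ is calm and strongly metrically subregular at $\bar x$, that is, that $\|f(x)\|$ is comparable to $\|x-\bar x\|$ near $\bar x$. This assumption controls $A_ke_k$ but not $A_ke_{k+1}$, and the statement in that form fails in both directions.

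To see this, take $f(x)=x$ on the Euclidean plane, $\bar x=0$, and $\mathcal A(x)=\{A\mid Ax=x\}$, so that the left side of (10) vanishes. Let $x_k=(t_k,0)$ for even $k$ and $x_k=(0,t_k)$ for odd $k$, with $t_k>0$. Let $B_k$ be the orthogonal projection onto the axis containing $x_k$. Then (1) holds. For any $c_k\ge0$ the matrix $A_k=B_k+c_k(I-B_k)$ belongs to $\mathcal A(x_k)$, and

$$\frac{\|E_ks_k\|}{\|s_k\|}=\frac{c_kt_{k+1}}{\sqrt{t_k^2+t_{k+1}^2}}.$$

With $t_k=1/k!$ and $c_k=k+1$, the convergence is q-superlinear but this quotient tends to $1$. With $t_k=2^{-k}$ and $c_k=0$, condition (2) holds but the convergence is only linear. The abstract of the sequel [5] announces an erratum to a theorem of [4], and we claim no priority for this correction.

We end with an example showing that Theorem 2(i) has no converse, even for a strongly subregular affine variational inequality. Let $F=N_C$ be the normal cone mapping of $C=\mathbb R^2_+$, let $f(u,v)=(-v,-u)$, and let $\bar x=0$. For $x\in C$, both $f(x)$ and the elements of $N_C(x)$ have nonpositive components, while $N_C(x)$ is empty for $x\notin C$. Hence $H=f+N_C$ satisfies (5) with $\kappa=1$. The sequence $x_k=(2^{-k},0)$ satisfies (4) with $B_k=2\nabla f(0)$, and

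$$-E_ks_k=(0,-2^{-k-1})\in\{0\}\times(-\infty,0]=N_C(x_{k+1}).$$

So the distance in (6) is zero for every $k$, although the convergence is only linear. Since $\bar x=0$, $f(\bar x)=0$ and the critical cone is $C$ itself, (6) coincides here with condition (36) of [4]. The sufficiency of that condition, conjectured in [4], therefore fails under strong metric subregularity alone.
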